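# Gaussian Data Privacy Under Convex Function Recoverability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user holds data $X\sim\mathcal N(0,I_n)$, $n\ge2$, and must enable a querier to recover a real-valued function of it with mean-square error at most $\rho$. Privacy is the minimum mean-square error of estimating $X$ from the user's response. For a linear function, privacy of at least $n-1$ is known to be attainable for every $\rho$. We determine how much survives for the worst convex function of variance at most one. For $0<\rho\le10^{-4}$ the answer is $n(\kappa\ln(1/\rho))^{-2/(n+1)}$, where $\kappa$ and $1/\kappa$ are bounded by a fixed power of $\min\{n,\ln\ln(1/\rho)\}$. The converse is a piecewise affine query that defeats every response mechanism, and independent Gaussian noise gives the matching guarantee. In the worst case over the dimension, one such query reveals $(2+o(1))\ln\ln(1/\rho)$ units of variance as $\rho\to0$, while a fixed number $m\ge2$ of them reveal $(m-1+o(1))\ln(1/\rho)$. The exact maximum of $m$ unit-variance linear functions reveals, in the worst case, $(2+o(1))\ln\ln\ln m$ as $m\to\infty$.

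## I. Introduction

Consider a user with standard Gaussian data $X$ in $\mathbb R^n$, and a querier who is entitled to the value $f(X)$ up to mean-square error $\rho$. Among all responses of this accuracy, the user seeks one that maximizes the querier's minimum mean-square error (MMSE) in estimating $X$.

Nageswaran [1] solved this problem for linear $f$. The solution shows that a linear query of rank $r$ costs the user at most $r$ of the $n$ units of variance in $X$, even when $\rho=0$. The closing question of [1] asks what happens for nonlinear $f$. We show how far the linear guarantee extends to convex queries, which include maxima, distances to convex sets and convex losses.

Our contributions are three.

First, we characterize worst-case privacy over real-valued convex queries of variance at most one, for all $n\ge2$ and $0<\rho\le10^{-4}$. Uniformly in $\rho$, it equals
$$\big(n+O(\ln n)\big)\,\big(\ln(1/\rho)\big)^{-2/(n+1)}.$$
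Thus a single convex query can force the user to disclose almost all of $X$, although only at extremely high accuracy. The largest loss over all dimensions is $(2+o(1))\ln\ln(1/\rho)$ as $\rho\to0$.

Second, we consider the exact release of the largest entry of $AX$, where $A$ has $m$ rows of unit length. Its worst-case cost is unbounded, but grows only as $2\ln\ln\ln m$.

Third, we show that the protection given by convexity does not extend to several queries. Two convex queries of variance at most one can already cost $(1+o(1))\ln(1/\rho)$.

The formulation of privacy under a recoverability constraint follows [2], which treats finite alphabets. The linear scheme of [1] builds on a scalar result of Wu and Verdú [3], and MMSE also serves as a privacy measure in [4]. Unlike differential privacy [5], these criteria are averages under a prior.

For a general query of variance at most one, the best earlier guarantee known to us is Shannon's source–channel converse; cf. [6]. It shows that Gaussian noise leaves privacy at least $n(1+1/\rho)^{-1/n}$, and hence costs at most $\ln(1+1/\rho)$. For convex queries our bound replaces $1/\sqrt\rho$, in essence, by its logarithm. Work on convex functions of Gaussian vectors, such as [7], [8], concerns the law of $f(X)$. Our results concern the conditional law of $X$ given $f(X)$.

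Several ideas in the proofs have precedents.

- Encoding a vector in one real number by following a curve goes back to Shannon [9]; see [10] for spiral mappings.
- The hard query is a decision list [11] of half-spaces, whose priorities are encoded in the standard way by geometric weights.
- The exponent $2/(n+1)$ is familiar from cap coverings [12] and convex hull peeling [13].
- A double logarithm arises from information carried by a scale in noncoherent fading channels too [14].
- The proof of Lemma 3 uses an interpolation in the manner of Nash's inequality [15], and the example for maxima uses their superconcentration [16].

Section II sets up the model. Section III states the results and proves the main theorem from three lemmas. Section IV interprets the results and lists open questions.

## II. Preliminaries

Let $X\sim\mathcal N(0,I_n)$ and let $f:\mathbb R^n\to\mathbb R^m$ be measurable. A *query response* (QR) is an $\mathbb R^m$-valued random variable (rv) $Z$ produced from $X$ by a conditional distribution $P_{Z|X}$. The first two definitions follow [1].

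**Definition 1.** A QR $Z$ is a *$\rho$-QR* for $f$ if $\mathbb E\|f(X)-Z\|^2\le\rho$.

**Definition 2.** The *$\rho$-privacy* of $f$ is
$$\pi_f(\rho)=\sup\{\operatorname{mmse}(X|Z): Z\text{ is a }\rho\text{-QR for }f\},$$
where $\operatorname{mmse}(X|Z)=\inf_g\mathbb E\|X-g(Z)\|^2$. The variance *revealed* by $Z$ is
$$\mathcal L(Z)=n-\operatorname{mmse}(X|Z)=\mathbb E\big\|\mathbb E[X|Z]\big\|^2 .$$

**Definition 3.** Let $\mathcal C_n$ be the set of convex $f:\mathbb R^n\to\mathbb R$ with $\operatorname{var}f(X)\le1$. *Convex $\rho$-privacy* is
$$\Pi_n(\rho)=\inf_{f\in\mathcal C_n}\pi_f(\rho).$$

The variance bound only fixes the unit of $\rho$, since $\pi_{cf}(c^2\rho)=\pi_f(\rho)$ for $c>0$. By the Gaussian Poincaré inequality, $\mathcal C_n$ contains every convex 1-Lipschitz function. For real-valued linear $f$ of variance one, [1, Theorem 1] gives $\pi_f(\rho)=n-1+\min\{\rho,1\}$.

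Logarithms are natural, and constants are absolute unless a subscript indicates otherwise. For $n\ge2$, $\operatorname{poly}(n)$ denotes a positive quantity at most $n^C$, where the absolute constant $C$ may change between occurrences. In particular, it absorbs constant factors.

Let $\sigma$ be the uniform probability measure on $\mathbb S^{n-1}$. For $0<s<1$, an *$s$-cap* is a closed spherical cap of angular radius $\arcsin s$. Every $s$-cap $\Gamma$ satisfies
$$\frac{s^{n-1}}{\sqrt{2\pi n}}\le\sigma(\Gamma)\le s^{n-1}.\tag{1}$$
The lower bound is in [17]. For the upper bound, $\sigma(\Gamma)$ is proportional to $s^{n-1}\int_0^1u^{n-2}(1-s^2u^2)^{-1/2}du$, and the integral increases with $s$.

We use three published results.

**(F1)** (Böröczky and Wintsche [17]; see also [18].) For every $0<s<1$, the sphere $\mathbb S^{n-1}$ can be covered by $s$-caps of total measure $O(n\ln n)$.

**(F2)** (Prékopa [19].) Marginals of log-concave functions are log-concave. Hence $t\mapsto\mathbb P(f(X+y)\le t)$ is log-concave for convex $f$ and every $y\in\mathbb R^n$.

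**(F3)** (Nazarov; see [20].) If $A$ has $m$ rows of unit length, then $\max_i(AX)_i$ has a density bounded by $\sqrt{2\ln m}+2$.

## III. Convex $\rho$-Privacy

**Theorem 1.** *There is an absolute constant $C$ such that, for all $n\ge2$ and $0<\rho\le10^{-4}$,*
$$\Pi_n(\rho)=n\Big(\kappa\ln\frac1\rho\Big)^{-\frac2{n+1}}\quad\text{for some }\kappa\in[d^{-C},d^{C}],\qquad d=\min\Big\{n,\ln\ln\frac1\rho\Big\}.\tag{2}$$
*The upper bound on privacy holds for a 1-Lipschitz maximum of finitely many affine functions. The lower bound holds for every $f\in\mathcal C_n$ with the $\rho$-QR*
$$Z_o=f(X)+\sqrt\rho\,N,\tag{3}$$
*where $N\sim\mathcal N(0,1)$ is independent of $X$.*

*Remarks:*

(i) For fixed $n\ge2$, the theorem determines $\Pi_n(\rho)$ within constant factors: it is of order $(\ln(1/\rho))^{-2/(n+1)}$. By monotonicity in $\rho$, $\Pi_n(0)=0$.

(ii) Using $1-e^{-x}\le x$ in one direction, and letting $n\to\infty$ in the other,
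$$\sup_{n\ge 2}\big(n-\Pi_n(\rho)\big)=2\ln\ln(1/\rho)+O\big(\ln\ln\ln(1/\rho)\big).$$

(iii) The converse applies to all $\rho$-QRs, including those designed for the particular query. The noise in (3) does not depend on the query.

We now describe the query used in the converse. Fix $0<s<1$ and take a covering as in (F1). Its intersection graph is connected, and the centers of intersecting caps are at Euclidean distance at most $2s$. Walking around a spanning tree lists the centers, with repetitions, as a cyclic sequence $\theta_1,\dots,\theta_M$ with consecutive distances at most $2s$. By (1), $M\le\operatorname{poly}(n)s^{-(n-1)}$.

Put
$$K=\lceil n^2/s^2\rceil,\qquad\tau_k=\sqrt{k/(K-k)},\quad 0\le k\le K-1.$$
Layer $0$ consists of $c_0=0$. Layer $k\ge1$ consists of the points $c_{(k-1)M+j}=\tau_k\theta_j$, $1\le j\le M$. Define affine functions $\ell_0\equiv1$ and
$$\ell_i(x)=2K\big(c_i^Tx-\|c_i\|^2\big)=K\big(\|x\|^2-\|c_i\|^2-\|x-c_i\|^2\big),\qquad i\ge1.\tag{4}$$
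For a parameter $a>4$, let
$$\tilde f(x)=\max_{0\le i\le(K-1)M}a^i\ell_i(x),$$
and let $i_*=i_*(x)$ be the smallest maximizing index.

Theorem 1 rests on three lemmas, proved in Appendices A–C. The first says that $i_*$ locates $x$, and that $\log_a\tilde f=i_*+\log_a\ell_{i_*}$ is typically close to $i_*$ when $a$ is large.

**Lemma 2.** *Write $w=1+\|x\|^2$. For every $x$ and every index $i$,*
$$\|x-c_{i_*}\|^2\le\|x\|^2-\|c_{i_*}\|^2\le s^2\Big(\|x\|^2+\frac{2w^2}{n^2}\Big)\le s^2w^2,\tag{5}$$
$$\|c_i-c_{i_*}\|\le4s\,(i-i_*)^2\,w.\tag{6}$$
*Moreover, $\ell_{i_*}(x)>0$ and, uniformly in $s$ and $a$,*
$$\mathbb E\,|\ln\ell_{i_*}(X)|^8\le\operatorname{poly}(n).\tag{7}$$

The second lemma says that a short chain of nested convex bodies cannot have all its increments concentrated in small caps. For a function $u$ on the sphere, let
$$\|u\|_*=\sup_{\Gamma\text{ an }s\text{-cap}}\int_\Gamma|u|\,d\sigma .$$
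This is a norm, and $\|u\|_*\le\|u\|_1$. The *gauge* of a convex body containing the origin in its interior is, on the sphere, the reciprocal of its radial function.

**Lemma 3.** *Let $h_0\ge h_1\ge\dots\ge h_J$ be gauges of convex bodies in $\mathbb R^n$, $n\ge2$, each containing the ball of radius $r_0$ about the origin. For every integer $k\ge1$,*
$$\sum_{j=1}^J\|h_{j-1}-h_j\|_*\le\frac1{r_0}\Big(\frac1k+4k\sqrt{2nJs^{n+1}}\Big).$$

The third lemma does not involve the dimension.

**Lemma 4.** *Let $f:\mathbb R^n\to\mathbb R$ be convex. Suppose $T=f(X)$ has variance at most $2$ and a density bounded by $B\ge1$. Let $U$ be a countably valued function of $X$ with entropy $H(U)$. Then $\mathcal L=\mathcal L(T,U)$ satisfies*
$$\tfrac12\mathcal L\le\ln\ln(16B)+H(U)+\ln(\mathcal L+6)+\ln24.\tag{8}$$

*Proof of Theorem 1:* We first prove the converse and achievability with $n$ in place of $d$. We then treat large $n$.

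**Converse.** Let $Z$ be any QR with $\mathbb E(Z-\tilde f(X))^2\le1$. Let $\hat\imath$ be an index nearest to $\log_a\max\{Z,1\}$. Since $\tilde f\ge1$,
$$|\hat\imath-i_*|\le2\big|\log_a\max\{Z,1\}-i_*\big|\le\frac{2}{\ln a}\Big(|\ln\ell_{i_*}(X)|+\ln\big(1+|Z-\tilde f(X)|\big)\Big).$$
The last logarithm has bounded eighth moment. By (7), we can therefore fix $a$, depending only on $n$, so that $\ln a\le\operatorname{poly}(n)$ and $\mathbb E|\hat\imath-i_*|^8\le n^{-8}$.

For $w=1+\|X\|^2$ we have $\mathbb Ew^2\le4n^2$ and $\mathbb Ew^4=O(n^4)$. Thus (5), (6) and the Cauchy–Schwarz inequality give
$$\mathbb E\|X-c_{i_*}\|^2\le(n+8)s^2,\qquad\mathbb E\|c_{\hat\imath}-c_{i_*}\|^2=O(s^2/n^2).$$
The estimator $c_{\hat\imath}$ then shows that
$$\operatorname{mmse}(X|Z)\le(n+O(1))s^2.\tag{9}$$

The function $\tilde f$ has Lipschitz constant at most $\gamma=2K^{3/2}a^{KM}$, and $\ln\gamma^2\le n^{C_1}s^{-(n+1)}$ for an absolute $C_1$. Given $\rho$, define $s$ by
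$$s^{n+1}=n^{C_1}/\ln(1/\rho).$$
If $s\ge1$, then (9) is trivial for every query. Otherwise $f=\tilde f/\gamma$ is convex and 1-Lipschitz, and $\gamma^2\rho\le1$. So (9) applies to $\gamma$ times any $\rho$-QR for $f$. Absorbing the factor $1+O(1/n)$, we obtain
$$\pi_f(\rho)\le n\big(n^{-C_2}\ln(1/\rho)\big)^{-2/(n+1)}.\tag{10}$$

**Achievability.** Fix $f\in\mathcal C_n$. Put $T=f(X)$ and $\alpha=1/(18n^2)$. We show that the direction of $X$, seen from a suitable center, can rarely be confined to a small cap on the basis of $Z_o$.

*Step 1: a center.* Let
$$t_0=\min\{t:\mathbb P(T\le t)\ge\alpha\},\qquad t_1=t_0+2\alpha^{-1/2}.$$
Then $\mathbb P(T<t_0)\le\alpha$. Chebyshev's inequality gives $t_0\ge\mathbb ET-\alpha^{-1/2}$, and hence $\mathbb P(T>t_1)\le\alpha$.

Let $o=\mathbb E[X|T\le t_0]$. By Jensen's inequality,
$$e^{\|o\|^2}\le\mathbb E\big[e^{o^TX}\big|T\le t_0\big]\le e^{\|o\|^2/2}/\alpha,$$
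so $e^{\|o\|^2}\le\alpha^{-2}$.

For a unit vector $\theta$, the conditional law of $\theta^T(X-o)$ given $T\le t_0$ has mean zero and density at most $1/(2\alpha)$. Its mean absolute value is therefore at least $\alpha/2$, and the mean of its positive part is at least $\alpha/4$. As this holds for every $\theta$, the closed convex set $\{f\le t_0\}$ contains the ball of radius $r_0=\alpha/4$ about $o$.

Write $X=o+R\Theta$ with $R\ge0$ and $\|\Theta\|=1$. Put $r_1^2=\mathbb ER^2/\alpha\le\operatorname{poly}(n)$. The likelihood ratio of $\mathcal N(0,I_n)$ to $\mathcal N(o,I_n)$ at $X$ is $\Lambda=e^{-o^TX+\|o\|^2/2}$, and $\mathbb E\Lambda=e^{\|o\|^2}\le\alpha^{-2}$. By Markov's inequality, the event
$$G=\{t_0\le T\le t_1,\ R<r_1,\ \Lambda\le\alpha^{-3}\}$$
has probability at least $1-4\alpha$.

Under $\mathcal N(o,I_n)$, the direction is uniform and independent of the radius, whose density is at most $1$. Consequently, on $G$:

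- the law of $\Theta$ is dominated by $\alpha^{-3}\sigma$;
- the law of $(\Theta,1/R)$ is dominated by $D\,\sigma(d\theta)\,dh$, where $D=\alpha^{-3}r_1^2\le\operatorname{poly}(n)$.

*Step 2: the motion of the level sets.* For $t\ge t_0$, let $h_t$ be the gauge of
$$\{x:f(o+x)\le t,\ \|x\|\le r_1\}.$$
Convexity of $f$ makes the radial function $1/h_t(\theta)$ concave and nondecreasing in $t$. Hence $h_t(\theta)$ is convex and nonincreasing in $t$. For $t>t_0$, let $v_t(\theta)$ be minus its right derivative. Then $v_t(\theta)$ is nonnegative and nonincreasing in $t$, for every $\theta$.

The function $V(t)=\|v_t\|_1$ is nonincreasing, and
$$\int_{t_0}^\infty V(t)\,dt\le\frac1{r_0},\qquad V(t_0+\sqrt\rho)\le\frac1{r_0\sqrt\rho}.\tag{11}$$

Suppose $T>t_0$ and $R<r_1$. Since $f(o)\le t_0$, convexity forces $f(o+r\Theta)>T$ for all $r>R$. Thus $1/R=h_T(\Theta)$. Changing variables along each ray, the law of $(\Theta,T)$ on $G\cap\{T>t_0\}$ is dominated by $D\,v_t(\theta)\,\sigma(d\theta)\,dt$.

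Let $z\mapsto\Gamma(z)$ be any measurable choice of $s$-caps. When $t_0\le T\le t_0+\sqrt\rho$, the conditional density of $Z_o$ given $X$ is bounded by a fixed function with integral $1+1/\sqrt{2\pi}<2$. This part of $G$ therefore contributes at most $2\alpha^{-3}s^{n-1}$ to $\mathbb P(\Theta\in\Gamma(Z_o))$. On the rest of $G$ we condition on $N$, so that the cap is a function of $T$. Altogether,
$$\mathbb P\big(\Theta\in\Gamma(Z_o)\big)\le4\alpha+2\alpha^{-3}s^{n-1}+D\int_{t_0+\sqrt\rho}^{t_1}\|v_t\|_*\,dt.\tag{12}$$

*Step 3: reduction to few level sets.* Let
$$k=\lceil D(t_1-t_0+2/r_0)/\alpha\rceil\le\operatorname{poly}(n).$$
The values of $t$ with $V(t)\le1/k$ contribute at most $(t_1-t_0)/k$ to the integral in (12). Partition the remaining values according to the integer $j\ge1$ for which
$$(1+1/k)^{j-1}<kV(t)\le(1+1/k)^j.$$
By monotonicity and (11), this gives consecutive intervals, whose number $J$ is at most $\operatorname{poly}(n)\ln(1/\rho)$.

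If $t$ and $t'$ lie in the same interval, the pointwise monotonicity of $v$ yields
$$\|v_t-v_{t'}\|_1=|V(t)-V(t')|\le V(t)/k.$$
Let that interval have endpoints $b<b'$. Averaging over $t'$ shows that $v_t$ is within $V(t)/k$, in $L^1$, of $(h_b-h_{b'})/(b'-b)$. Therefore
$$\int_b^{b'}\|v_t\|_*\,dt\le\|h_b-h_{b'}\|_*+\frac1k\int_b^{b'}V(t)\,dt.$$
Sum over the intervals and apply Lemma 3 and (11). The last term in (12) is then at most
$$\frac Dk\Big(t_1-t_0+\frac2{r_0}\Big)+\frac{4kD}{r_0}\sqrt{2nJs^{n+1}}\le\alpha+\operatorname{poly}(n)\sqrt{s^{n+1}\ln(1/\rho)}.$$

Now choose $s^{n+1}=1/(n^{C_3}\ln(1/\rho))$. Since $n\ge2$, we have $s^{n-1}\le n^{-C_3/3}$. For a large absolute $C_3$, it follows that
$$\mathbb P\big(\Theta\in\Gamma(Z_o)\big)\le6\alpha.\tag{13}$$

*Step 4: the estimation error.* Given an estimator $g$, center $\Gamma(z)$ at the direction of $g(z)-o$, or at a fixed direction if $g(z)=o$. If $\Theta\notin\Gamma(Z_o)$, then $\|X-g(Z_o)\|\ge sR$.

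Because $X-o$ is Gaussian, $\mathbb ER^4\le3(\mathbb ER^2)^2$. Also $\mathbb ER^2\ge n$. By (13) and the Cauchy–Schwarz inequality,
$$\mathbb E\|X-g(Z_o)\|^2\ge s^2\big(1-\sqrt{18\alpha}\big)\mathbb ER^2\ge(n-1)s^2.$$
Absorbing the factor $1-1/n$ gives
$$\operatorname{mmse}(X|Z_o)\ge n\big(n^{C_4}\ln(1/\rho)\big)^{-2/(n+1)}.\tag{14}$$

**Large dimensions.** Put $\lambda=\ln\ln(1/\rho)\ge2$. The rv $Z_o$ is a convex function of the standard Gaussian vector $(X,N)$. It has variance at most $2$ and density at most $\rho^{-1/2}$. The variance it reveals about $X$ is at most the variance it reveals about $(X,N)$. So Lemma 4, with constant $U$, gives
$$\mathcal L(Z_o)\le2\lambda+O(\ln\lambda)\le C_0\lambda\tag{15}$$
for an absolute $C_0\ge1$.

Let $n_0=\lceil C_0\lambda^2\rceil$. For $n\le n_0$ we have $\ln n=O(\ln d)$, so (10) and (14) prove the theorem. Suppose that $n>n_0$, so that $d=\lambda$.

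For the converse, apply the query in (10) to the first $n_0$ coordinates, and estimate the others by zero. With $\mu=\max\{0,\lambda-C_2\ln n_0\}$,
$$\pi_f(\rho)\le n-n_0+n_0e^{-2\mu/(n_0+1)}\le n-2\mu+O(1)\le n\exp\Big(-\frac{2\lambda-O(\ln\lambda)}{n+1}\Big).$$

For achievability, (15) gives $\mathcal L(Z_o)/n\le1/2$ and $\mathcal L(Z_o)^2/n\le C_0$. Since $1-x\ge e^{-x-x^2}$ on $[0,1/2]$,
$$\operatorname{mmse}(X|Z_o)=n-\mathcal L(Z_o)\ge n\exp\Big(-\frac{2\lambda+O(\ln\lambda)}{n+1}\Big).$$
These two bounds give (2). ∎

We end the section with two extensions, proved in Appendix D. The first keeps the linear map of [1] but releases only its largest output, with no error.

**Theorem 5.** *Let the supremum range over all $n$ and all $A\in\mathbb R^{m\times n}$ with rows of unit length. As $m\to\infty$,*
$$\sup\ \mathcal L\Big(\max_{i\le m}(AX)_i\Big)=2\ln\ln\ln m+O(\ln\ln\ln\ln m).$$

The second shows that, among several queries, convexity saves the cost of just one.

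**Theorem 6.** *Fix $m\ge2$. Let the supremum range over all $n$ and all $f=(f_1,\dots,f_m)$ with every $f_j\in\mathcal C_n$. As $\rho\to0$,*
$$\sup\ \big(n-\pi_f(\rho)\big)=(m-1)\ln(1/\rho)+O_m\big(\ln\ln(1/\rho)\big).$$

*Remark:* For $m=2$, the example in Appendix D has 1-Lipschitz components, and the querier uses only an estimate of $f_2-f_1$. The single 1-Lipschitz query $(f_2-f_1)/2$ thus costs at least $(1-o(1))\ln(1/\rho)$. So convexity in Theorem 1 cannot be replaced by a Lipschitz condition.

## IV. Discussion

The form of (2) has the following informal explanation. As the level $t$ rises, the boundary of $\{f\le t\}$ moves outward, and its speed along each ray can only decrease. The conditional law of $X$ given $f(X)=t$ favors the places where the boundary moves fastest. For this law to shift to a new place, the old place must slow down by a constant factor. At accuracy $\rho$, only about $\ln(1/\rho)$ such slowdowns can be observed. A convex query therefore behaves like a quantizer with $\ln(1/\rho)$ cells.

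These cells are differences of nested convex sets. In our construction a cell of diameter $s$ has thickness about $s^2$, and so volume about $s^{n+1}$. Lemma 3 shows that no other chain of convex sets does substantially better. This is the source of the exponent $2/(n+1)$, in place of the exponent $2/n$ of unconstrained quantization.

Our results concern the worst query in a class. They do not determine $\pi_f(\rho)$ for each nonlinear $f$, and that part of the question in [1] remains open. We also do not know whether $\kappa$ in (2) converges as $\rho\to0$ with $n$ fixed. Other open problems are the rate of decay for several convex queries in a fixed dimension, and the counterpart of Lemma 4 for isotropic log-concave data.

## Appendix A. Proof of Lemma 2

Since $a^{i_*}\ell_{i_*}(x)\ge\ell_0=1$, we have $\ell_{i_*}(x)>0$. With (4), this gives the first inequality in (5), which is an equality if $i_*=0$. Let $i_*$ lie in layer $k$. Then $\tau_k\le\|x\|$.

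*Proof of (5).* Put $y=\max_j\theta_j^Tx$. The covering property gives $\sqrt{1-s^2}\,\|x\|\le y\le\|x\|$. We claim that $k\ge K-2$ or $y<\tau_{k+2}$.

Suppose not. Convexity of $k\mapsto\tau_k^2$ gives $\tau_{k+2}^2-\tau_{k+1}^2\ge\frac12(\tau_{k+2}^2-\tau_k^2)$. Hence $\tau_{k+2}-\tau_{k+1}\ge\frac14(\tau_{k+2}-\tau_k)$, and so $y-\tau_{k+1}\ge\frac14(y-\tau_k)$. The largest $\ell_i(x)$ in layer $k+1$ is then
$$2K\tau_{k+1}(y-\tau_{k+1})\ge\tfrac12K\tau_{k+1}(y-\tau_k)\ge\tfrac14\ell_{i_*}(x).$$
The last step uses $\ell_{i_*}(x)\le2K\tau_k(y-\tau_k)$ if $k\ge1$, and $K\tau_1^2\ge1$ if $k=0$. Every index in layer $k+1$ exceeds $i_*$, and $a>4$. This contradicts the maximality of $i_*$.

Since $1/(1+\tau_k^2)=1-k/K$, both alternatives in the claim give
$$\frac1{1+\tau_k^2}-\frac1{1+y^2}\le\frac2K.$$
Thus $y^2-\tau_k^2\le2w^2/K\le2s^2w^2/n^2$. Adding $\|x\|^2-y^2\le s^2\|x\|^2$ proves the second inequality in (5). The third follows from $\|x\|^2\le w^2/4$ and $n\ge2$.

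*Proof of (6).* Consider a step from $c_{j-1}$ to $c_j$, with $c_j$ in layer $k'$. The change of direction contributes at most $2s\tau_{k'}\le s(1+\tau_{k'}^2)$. A change of radius contributes at most
$$\big(\tau_{k'}^2-\tau_{k'-1}^2\big)^{1/2}\le\frac{1+\tau_{k'}^2}{\sqrt K}\le s(1+\tau_{k'}^2).$$
Let $S=|i-i_*|\ge1$. All indices between $i$ and $i_*$ lie in layers $k'\le k+S$. For these layers $K-k\le(1+S)(K-k')$, so
$$1+\tau_{k'}^2=\frac K{K-k'}\le(1+S)(1+\tau_k^2)\le2Sw.$$
Summing over the $S$ steps proves (6).

*Proof of (7).* Let $0<\eta<1$. By (4) and (5), $\ell_{i_*}\le2n^2w^2$. Hence $\mathbb P(\ell_{i_*}\ge1/\eta)\le8n^4\eta$.

Next suppose that $\ell_{i_*}\le\eta$ and $w\le W$. Then some $i\ge1$ satisfies $0<\ell_i(X)\le\eta$ and $\|X-c_i\|\le sW$. This confines $X$ to a cylinder with axis along $c_i$, radius $sW$ and height $\eta/(2K\|c_i\|)$. The Gaussian measure of the cylinder is at most its height times $(sW)^{n-1}$.

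Since $\tau_k\ge\sqrt{k/K}$, we have $\sum_{k\ge1}1/\tau_k\le2K$. A union bound and Markov's inequality give
$$\mathbb P(\ell_{i_*}\le\eta)\le M(sW)^{n-1}\eta+\frac{n+1}W.$$
Take $W=\eta^{-1/n}$. Together the two tail bounds yield $\mathbb P(|\ln\ell_{i_*}|\ge u)\le\operatorname{poly}(n)e^{-u/n}$ for all $u>0$, which implies (7). ∎

## Appendix B. Proof of Lemma 3

Gradients and Laplacians below are spherical, and integrals are with respect to $\sigma$. Put $u_j=h_{j-1}-h_j\ge0$ and $\|u\|_H^2=\|u\|_2^2+\|\nabla u\|_2^2$. Each gauge is bounded by $1/r_0$ and is $(1/r_0)$-Lipschitz. In particular, $\sum_ju_j\le1/r_0$ pointwise.

*An energy bound.* The 1-homogeneous extension of a gauge $h$ is convex, and hence subharmonic. In polar coordinates, this says that $\Delta h+(n-1)h\ge0$ in the sense of distributions. Therefore
$$\int\nabla h\cdot\nabla u\le(n-1)\int hu$$
for every smooth $u\ge0$, and by approximation for every Lipschitz $u\ge0$. Expanding $h_j=h_{j-1}-u_j$, we get
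$$\|\nabla u_j\|_2^2\le\|\nabla h_j\|_2^2-\|\nabla h_{j-1}\|_2^2+2(n-1)\int h_{j-1}u_j.$$
Summation gives $\sum_j\|\nabla u_j\|_2^2\le(2n-1)/r_0^2$. Also $\sum_j\|u_j\|_2^2\le1/r_0^2$. By the Cauchy–Schwarz inequality,
$$\sum_j\|u_j\|_H\le\frac{\sqrt{2nJ}}{r_0}.\tag{16}$$

*Concentration in a cap requires energy.* Let $\epsilon=\arcsin s\le2s$. We claim that, for every Lipschitz $u\ge0$ and every $s$-cap $\Gamma$,
$$\int_\Gamma u\le\frac{\|u\|_1}k+2k\epsilon\sqrt{\sigma(\Gamma)}\,\|u\|_H.\tag{17}$$
If $k\epsilon\ge1$, this follows from the Cauchy–Schwarz inequality.

Otherwise, rotate $\Gamma$ in a plane containing its center, through the angles $0,2\epsilon,\dots,2(k-1)\epsilon$. All these angles are less than $\pi$, so the $k$ caps have disjoint interiors. One of them, say $O\Gamma$, carries at most $\|u\|_1/k$ of the integral of $u$. Integrating the gradient along the rotation gives $\|u-u\circ O\|_2\le2k\epsilon\|\nabla u\|_2$. Since
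$$\int_\Gamma u\le\int_{O\Gamma}u+\sqrt{\sigma(\Gamma)}\,\|u-u\circ O\|_2,$$
(17) follows.

By (1) and (17), $\|u_j\|_*\le\|u_j\|_1/k+4ks^{(n+1)/2}\|u_j\|_H$. Sum over $j$ and use (16). ∎

## Appendix C. Proof of Lemma 4

We may assume $\mathbb ET=0$ and $H(U)<\infty$. Let $p$ and $F$ be the density and distribution function of $T$. Put
$$q(u|t)=\mathbb P(U=u|T=t),\qquad\mu(t,u)=\mathbb E[X|T=t,U=u].$$
For $y\in\mathbb R^n$, define
$$F_y(t)=\mathbb P(f(X+y)\le t)=\mathbb E\big[e^{y^TX-\|y\|^2/2}\,\mathbb 1(T\le t)\big].$$

*A pointwise bound.* The following holds for almost every $t$, simultaneously for all rational $y$ and all $u$. By Jensen's inequality,
$$F_y'(t)=p(t)\,\mathbb E\big[e^{y^TX-\|y\|^2/2}\big|T=t\big]\ge p(t)\,q(u|t)\,e^{y^T\mu(t,u)-\|y\|^2/2}.$$
Let $t'<t$ with $F(t')>0$. The Cauchy–Schwarz inequality gives $F(t')^2\le F_y(t')e^{\|y\|^2}$. By (F2), $\ln F_y$ is concave, so
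$$F_y'(t)\le\frac{F_y'(t)}{F_y(t)}\le\frac{\ln(1/F_y(t'))}{t-t'}\le\frac{\|y\|^2+2\ln(1/F(t'))}{t-t'}.$$
Letting $y\to\mu(t,u)$, we obtain
$$p(t)\,q(u|t)\,e^{\|\mu(t,u)\|^2/2}\le\frac{\|\mu(t,u)\|^2+2\ln(1/F(t'))}{t-t'}.\tag{18}$$

*Averaging.* Define $J\ge1$ by $2^{-J}<F(T)\le2^{1-J}$. Then $\mathbb P(J=j)=2^{-j}$ and $\mathbb EJ=2$. Choose $t_j$ with $F(t_j)=2^{-j-1}$, and put $Y=T-t_J$.

The density bound gives $Y\ge2^{-J-1}/B$. Chebyshev's inequality gives $t_j\ge-2^{1+j/2}$, so $\mathbb EY\le\sum_{j\ge1}2^{1-j/2}<5$.

Take logarithms in (18) at $(t,u,t')=(T,U,t_J)$, and write $\mu=\mu(T,U)$:
$$\frac{\|\mu\|^2}2\le\ln\big(\|\mu\|^2+2J+2\big)+\ln\frac1{q(U|T)}+\ln\big(2^J(1+Y)\big)+\ln\frac{2^{-J}}{p(T)\,Y(1+Y)}.$$
The first three terms on the right have expectations at most $\ln(\mathcal L+6)$, $H(U)$ and $\ln24$, respectively. For the fourth,
$$\mathbb E\frac{2^{-J}}{p(T)\,Y(1+Y)}\le\sum_{j\ge1}2^{-j}\int_{2^{-j-1}/B}^\infty\frac{dz}{z(1+z)}=\sum_{j\ge1}2^{-j}\ln(1+2^{j+1}B)\le\ln(16B).$$
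One more application of Jensen's inequality proves (8). ∎

## Appendix D. Proofs of Theorems 5 and 6

In both examples the querier learns the position of a large coordinate. Let $Q$ be the standard Gaussian tail function. For a large integer $k$, define $\tau$ by $Q(\tau)=(\ln k)/k$. Then
$$\tau^2=2\ln k-O(\ln\ln k),\qquad\mathbb P\Big(\max_{j\le k}X_j\le\tau\Big)\le\frac1k.$$

Suppose that $\hat\jmath\in\{1,\dots,k\}$ is a function of $Z$ with $\mathbb P(X_{\hat\jmath}\le\tau)=O((\ln k)^{-2})$. We have $\mathbb E(\tau+\max_{j\le k}|X_j|)^2=O(\ln k)$. The Cauchy–Schwarz inequality therefore gives
$$\sqrt{\mathcal L(Z)}\ge\mathbb EX_{\hat\jmath}\ge\tau-O\big((\ln k)^{-1/2}\big),$$
and hence
$$\mathcal L(Z)\ge2\ln k-O(\ln\ln k).\tag{19}$$

**Proof of Theorem 5.** The maximum is convex and 1-Lipschitz. The upper bound thus follows from (F3) and Lemma 4 with constant $U$.

For the lower bound, let $m$ be large. Put $b=\sqrt{(\ln m)/2}$ and $u=b^{-1/2}$. Let $k$ be the largest integer with $2k^{4k+2}\le\sqrt b$. Then
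$$\ln k=\ln\ln\ln m-O(\ln\ln\ln\ln m).$$
For $1\le j\le k$, put
$$\eta_j=k^{-4j},\qquad b_j=\frac{b-\eta_j\tau}{\sqrt{1-\eta_j^2}},\qquad m_j=\lceil1/Q(b_j)\rceil.$$
For large $m$ we have $0.9b\le b_j\le1.1b$ and $m_j\le e^{b^2}=\sqrt m$. Let the entries of $AX$ be
$$\eta_jX_j+\sqrt{1-\eta_j^2}\,X_{k+i},\qquad1\le j\le k,\quad1\le i\le m_j.$$
There are at most $m$ of them, and we repeat one to obtain exactly $m$. With $Y_j=\max_{i\le m_j}X_{k+i}$, their maximum $T$ satisfies
$$T-b=\max_{j\le k}\Big\{\eta_j(X_j-\tau)+\sqrt{1-\eta_j^2}\,(Y_j-b_j)\Big\}.$$

The inequality $Q(x+u)\le e^{-xu}Q(x)$, valid for $x\ge0$, gives
$$\mathbb P(Y_j>b_j+u)\le2e^{-b_ju},\qquad\mathbb P(Y_j<b_j-u)\le\exp\big(-e^{(b_j-u)u}\big).$$
Consequently, with probability $1-O(1/k)$, all of the following hold:

- $|Y_j-b_j|\le u$ for every $j\le k$;
- $k^{-2}\le|X_j-\tau|\le k$ for every $j\le k$;
- $X_j>\tau$ for some $j\le k$.

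On this event, let $j$ be the first index with $X_j>\tau$. Since $u\le\eta_kk^{-2}/2$,
$$T-b\in\big[\eta_jk^{-2}/2,\ 2\eta_jk\big].$$
For $k>4$, these $k$ intervals are disjoint. So $T$ identifies $j$, and (19) completes the proof. ∎

**Proof of Theorem 6.** Put $\beta=\ln(1/\rho)$. Constants in this proof may depend on $m$.

*Converse.* Let
$$\eta=\beta\sqrt\rho,\qquad q=\lfloor\rho^{-1/2}\beta^{-4}\rfloor,\qquad n=k=q^{m-1}.$$
Label the coordinates $i\le k$ bijectively by strings $(\delta_2(i),\dots,\delta_m(i))\in\{0,\dots,q-1\}^{m-1}$, and set $\delta_1\equiv0$. The functions
$$f_j(x)=\max_{i\le k}\big(x_i+\eta\,\delta_j(i)\big),\qquad1\le j\le m,$$
are convex and 1-Lipschitz. All offsets lie in $[0,\beta^{-3}]$.

Split the coordinates into two groups of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$. The two largest coordinates fall in different groups with probability at least $1/2$, independently of their values. The two group maxima are independent. So (F3) shows that the two largest coordinates differ by at most $\beta^{-3}$ with probability $O(\beta^{-3}\sqrt{\ln k})=O(\beta^{-2})$.

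Outside this event, the index $i$ of the largest coordinate attains every maximum. Thus $f_j(X)-f_1(X)=\eta\,\delta_j(i)$ for all $j$.

For any $\rho$-QR $Z$, Markov's inequality gives $\mathbb P(\|Z-f(X)\|\ge\eta/4)\le16\beta^{-2}$. Rounding the numbers $(Z_j-Z_1)/\eta$ therefore identifies $i$ with probability $1-O(\beta^{-2})$. By (19),
$$\mathcal L(Z)\ge(m-1)\beta-O(\ln\beta).$$

*Achievability.* Put $\epsilon=\sqrt{\rho/m}$ and $Z_1=f_1(X)+\epsilon N$. For $j\ge2$, let $U_j$ be an integer nearest to $(f_j(X)-\mathbb Ef_j(X))/\epsilon$, and put $Z_j=\mathbb Ef_j(X)+\epsilon U_j$. Then $Z$ is a $\rho$-QR.

The maximum-entropy bound for integer-valued rvs [6] gives
$$H(U_j)\le\tfrac12\ln\Big(2\pi e\big(\operatorname{var}U_j+\tfrac1{12}\big)\Big)\le\tfrac12\beta+O(1).$$
Apply Lemma 4 to the Gaussian vector $(X,N)$, with $T=Z_1$, $B=1/\epsilon$ and $U=(U_2,\dots,U_m)$. It yields $\mathcal L(Z)\le(m-1)\beta+O(\ln\beta)$. ∎
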